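# Correlated Stackelberg Equilibrium Is Hard to Compute against a Follower with Eight Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu, Xu and Chen (2022) introduced the correlated Stackelberg equilibrium (CSE) of multi-leader-single-follower games. They showed that an $\epsilon$-CSE can be learned in a number of rounds polynomial in $1/\epsilon$, and asked for computationally more efficient algorithms. We show that time polynomial in $\log(1/\epsilon)$ is impossible unless PPADS is tractable. Computing a CSE is PPADS-complete even when all losses are known, the leaders interact only through the follower, and the follower has eight actions. With simultaneous moves, the same games have correlated equilibria computable in polynomial time. We also classify multi-defender security games by the number of schedules per defender, the number of owners per target, and whether targets have equal value. Every case is in polynomial time, complete for PLS ∩ PPADS, or complete for PPADS.

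## 1 Introduction

In a multi-leader-single-follower (MLSF) game, several leaders act at once, and one follower sees their actions and best responds. A standard example is a group of independent defenders facing one attacker. Nash-type equilibria among the defenders can fail to exist (Gan et al., 2018; Song et al., 2023). Yu et al. (2022) therefore proposed the CSE, which always exists. They proved that no-regret leaders approach it at a polynomial rate, and closed by asking whether it can be reached with less computation.

For ordinary correlated equilibria, there is a well-known improvement over learning. In polymatrix, graphical and many other compactly described games, an exact equilibrium can be found in polynomial time (Papadimitriou and Roughgarden, 2008; Jiang and Leyton-Brown, 2015). This suggests a concrete form of the question:

*If an MLSF game is known and has a simple description, can a CSE be computed exactly, or in time polynomial in $\log(1/\epsilon)$?*

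We answer it for two families. In *separable* games, each leader's loss depends only on its own action and the follower's, and the follower's loss is a sum over leaders. In *security* games, defenders choose patrol schedules and the attacker strikes its favorite uncovered target. Our contributions are as follows.

(i) We give polynomial-time algorithms in two cases. The first is separable games with constantly many follower actions and an inverse-polynomial follower gap. The second is security games with two schedules per defender, one owner per target and equal target values.

(ii) Our main result is that separable games are PPADS-complete with **eight follower actions** (Theorem 1). The input is just two eight-column matrices per leader, and the rest of the game affects a leader through three bits.

(iii) We complete the classification of security games. Allowing unequal values in the tractable case makes the problem complete for **PLS ∩ PPADS** (Theorem 2). We know of no earlier complete problem for this class whose input contains no circuit. Allowing a third schedule or a second owner makes the problem PPADS-complete (Theorem 3).

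These are lower bounds on computation at high accuracy. They make no claim about the optimal regret rate.

## 2 Related Work

**Leader-follower games.** Bai et al. (2021), Yu and Chen (2024) and Donahue et al. (2024) study the samples or regret needed when the follower also learns. Gan et al. (2018) and Song et al. (2023) study Nash-type equilibria among defenders whose attacker responds to fractional coverage. We follow Yu et al. (2022), where the follower sees the realized actions.

**Computing correlated equilibria.** The algorithms cited above rest on the duality argument of Hart and Schmeidler (1989). They require exact expected losses under product distributions, which a best-responding follower makes hard to compute. For games given by a payoff oracle, Babichenko and Barman (2015) and Hart and Nisan (2018) prove exponential query lower bounds. We take from Hart and Nisan the idea of using a flow to force an equilibrium's support onto the end of a long path. Their bounds do not apply to our games, which can be read in full. PPAD-hardness is known when players have exponentially many strategies (Anagnostides et al., 2026) or face coupled constraints (Bernasconi et al., 2025). Our games have neither feature.

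Our reductions also use the reversible erasure of Bennett (1973) and the textbook packing of linear equations into the digits of a subset sum.

## 3 Preliminary

### 3.1 Two families of MLSF games

There are $m$ leaders with finite action sets $\mathcal A_i$, and $\mathcal A=\prod_i\mathcal A_i$. The follower has $n_f$ actions. The losses $l_i(a,b)$ and $l_f(a,b)$ lie in $[0,1]$.

The response $\mathrm{Br}(a)$ minimizes $l_f(a,\cdot)$, with ties going to the smaller index. All games we construct have unique best responses, as Yu et al. assume. The *gap* is the minimum over $a$ of the difference between the follower's two smallest losses. Write $L_i(a)=l_i(a,\mathrm{Br}(a))$.

**Definition 1** (Yu et al., 2022). A distribution $\chi$ on $\mathcal A$ is an *$\epsilon$-CSE* if, for every leader $i$ and every map $s:\mathcal A_i\to\mathcal A_i$,
$$\mathbb E_{a\sim\chi}\big[L_i(a)-L_i(s(a_i),a_{-i})\big]\le\epsilon .$$
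A *CSE* is a $0$-CSE.

**Definition 2.** A *separable game* is given by rational matrices $A_i,B_i$ with entries in $[0,1]$. Its losses are
$$l_i(a,b)=A_i(a_i,b),\qquad l_f(a,b)=\tfrac1m\textstyle\sum_iB_i(a_i,b).$$

**Definition 3.** In a *security game*, the follower's actions are targets $1,\dots,n_f$. Each action of a leader, or defender, is a set of targets called a *schedule*. A target is *covered* if some chosen schedule contains it. Target $b$ has a rational value $c_b\in(0,1]$ and a set $O_b$ of owners. The losses are
$$l_i(a,b)=c_b\,\mathbb I\{i\in O_b,\ b\text{ uncovered}\},\qquad l_f(a,b)=\tfrac{b}{2n_f}+\tfrac12\mathbb I\{b\text{ covered}\}.$$
The attacker thus strikes the first uncovered target, if there is one. We call its owners the *victims*.

**Remark.** If the follower moves simultaneously with the leaders, expected losses under product distributions are easy to compute in both families. An exact correlated equilibrium can then be found in polynomial time (Jiang and Leyton-Brown, 2015).

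### 3.2 Computing CSE

To *compute* an equilibrium means to list its support and probabilities. Corollary 1 also treats mixtures of product distributions.

An instance of Sink-of-Line consists of circuits $S,P:\{0,1\}^k\to\{0,1\}^k$. There is an arc $u\to u'$ when $u\ne u'$, $S(u)=u'$ and $P(u')=u$. The node $0^k$ has an outgoing arc and no incoming arc. The task is to find a *sink*, a node with an incoming arc and no outgoing arc. This problem is complete for PPADS. That class contains PPAD, strictly so relative to an oracle (Beame et al., 1998).

An instance is *layered* if a fixed block of bits of $u$ encodes an integer $\mathrm{lay}(u)$ that grows by exactly one along every arc. Layered instances are complete for PLS ∩ PPADS, where PLS is the class of local search problems (Göös et al., 2022, Theorem 2 and Section 2).

Given *rates* $q_i(\alpha,\beta)\ge0$ for distinct $\alpha,\beta\in\mathcal A_i$, define the weighted gain from deviating at $a$:
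$$v_q(a)=\sum_i\sum_{\beta\ne a_i}q_i(a_i,\beta)\big(L_i(a)-L_i(\beta,a_{-i})\big).$$
The following lemma restates known duality arguments.

**Lemma 1.**

(a) If $v_q\ge\gamma>0$ outside a set $R$, then every $\epsilon$-CSE with $\epsilon<\gamma/\|q\|_1$ has a point of $R$ in its support.

(b) A CSE can be computed in polynomial time with an oracle that, given positive rational rates $q$, returns some $a$ with $v_q(a)\le0$.

**Lemma 2.** For both families, computing a CSE is in PPADS. For security games with two schedules per defender and one owner per target, it is also in PLS.

Both lemmas are proved in Appendix A.

## 4 Warm-up: two tractable cases

### 4.1 Few follower actions and a large gap

A large gap allows the follower's losses to be rounded. Dynamic programming then implements the oracle of Lemma 1.

**Proposition 1.** Given a separable game and a lower bound $\Delta\in(0,1]$ on its gap, a CSE can be computed in time $(2m/\Delta)^{O(n_f)}$ times a polynomial in the input length.

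### 4.2 Two schedules, one owner and equal values

Here at most one defender wants to move at any time. The resulting dynamics need not converge, but a short initial segment already contains the support of a CSE.

**Algorithm 1.**

1. Start at any $a^0$. For $t=0,\dots,4m^2$, do the following. If $a^t$ has no victim, or its victim remains a victim after switching, return $a^t$. Otherwise let the victim $i_t$ switch, giving $a^{t+1}$.
2. Form a directed multigraph on the $2m$ pairs (defender, schedule). For $t=1,\dots,4m^2$, draw an arc labeled $a^t$ from $(i_{t-1},a^t_{i_{t-1}})$ to $(i_t,a^t_{i_t})$.
3. Find a directed cycle, and return the distribution of the label of a uniformly random arc on it.

**Proposition 2.** In a security game with two schedules per defender, one owner per target and unit values, Algorithm 1 returns a CSE after $O(m^2)$ best-response queries.

Both propositions are proved in Appendix B.

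## 5 Hardness of CSE

### 5.1 Separable games with eight follower actions

**Theorem 1.** Computing a CSE of a separable game with $n_f=8$ is PPADS-complete. Hardness also holds for $\epsilon$-CSE with $\epsilon>0$ given in binary.

*Proof sketch.* By Lemma 1(a), it suffices to find a game and rates for which $v_q$ is positive except at joint actions that reveal a sink. We view $v_q$ as the net outflow of a flow on $\mathcal A$. Each leader stores a piece of a computation of $S$ and $P$, and the follower checks all pieces at once through a subset sum.

To advance the computation, one particular leader must move. The difficulty is that eight responses cannot tell a leader that its turn has come. We solve this by letting all the *other* leaders fall asleep. They do so in every possible order at once, so the flow at each stage depends only on how many are already asleep. A single response then moves the one leader still awake.

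One additional leader, the hub, selects the test that the follower performs and carries flow from one test to the next. The full proof is in Appendix D.

### 5.2 Security games

**Theorem 2.** Computing a CSE of a security game with two schedules per defender and one owner per target is complete for PLS ∩ PPADS.

*Proof sketch.* With one victim and two schedules, flow leaves each joint action along a single edge. Wherever $v_q>0$, the flow must grow, which gives a potential for local search. Conversely, we embed a layered instance in a cube so that progress equals a linear function plus a local correction. The rates encode the linear function, and the target values encode the correction. See Appendix E.

**Theorem 3.** Computing a CSE of a security game with unit values is PPADS-complete in each of two cases:

(a) at most three schedules per defender and one owner per target;

(b) two schedules per defender and at most two owners per target.

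The proof is in Appendix F. In the hard games of Theorems 2 and 3, each target can be covered by at most ten defenders. With Proposition 2 and Lemma 2, we obtain the full classification.

| Allowed schedules and owners | Unit values | Arbitrary values |
|---|---|---|
| 2 schedules and 1 owner | polynomial time | (PLS ∩ PPADS)-complete |
| 3 or more schedules, or 2 or more owners | PPADS-complete | PPADS-complete |

Our hard security games have a target that nobody can cover. Their losses $L_i$ therefore also arise from the separable game
$$A_i(\alpha,b)=c_b\,\mathbb I\{i\in O_b\},\qquad B_i(\alpha,b)=\tfrac12\mathbb I\{b\in\alpha\}+\tfrac b{2mn_f},$$
whose gap is at least $1/(2mn_f)$. So a large gap alone does not make separable games tractable, and by Theorem 1 neither does a constant $n_f$. Proposition 1 needs both.

### 5.3 Consequences for learning algorithms

The algorithms of Yu et al. (2022) output a mixture of product distributions, one per round. The next result addresses both their dependence on $\epsilon$ and this output format.

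**Corollary 1.** There is a constant $c$ such that every Sink-of-Line instance of size $s$ can be turned, in polynomial time, into a two-schedule security game with the following properties for $\epsilon=2^{-cs}$.

(a) Any explicitly listed $\epsilon$-CSE reveals a sink. Hence an algorithm running in time $\mathrm{poly}(\text{input})\cdot(1/\epsilon)^{o(1)}$ would solve Sink-of-Line in time $2^{o(s)}$.

(b) If the sink is unique, any $\epsilon$-CSE listed as a mixture of product distributions also reveals it.

See Appendix F. Instances with a unique sink are hard assuming subexponentially secure indistinguishability obfuscation and one-way functions (Bitansky et al., 2015).

## 6 Conclusion

Unless PPADS is tractable, the polynomial dependence on $1/\epsilon$ achieved by learning cannot be made polylogarithmic, even for a follower with eight actions. Three questions remain open. 1) What is the complexity of separable games with $2\le n_f\le7$? 2) Does Theorem 1 hold with constantly many actions per leader? 3) Can uniqueness be dropped from Corollary 1(b)?

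## Societal impact

This work is theoretical. Its lower bounds concern worst-case games at very high accuracy, and do not argue against using approximate CSE to coordinate patrols.

## References

Anagnostides, I., Daskalakis, C., Farina, G., Golowich, N., Sandholm, T., and Zhang, B. H. (2026). The complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665.

Babichenko, Y. and Barman, S. (2015). Query complexity of correlated equilibrium. *ACM Transactions on Economics and Computation*, 3(4).

Bai, Y., Jin, C., Wang, H., and Xiong, C. (2021). Sample-efficient learning of Stackelberg equilibria in general-sum games. *NeurIPS*.

Beame, P., Cook, S., Edmonds, J., Impagliazzo, R., and Pitassi, T. (1998). The relative complexity of NP search problems. *Journal of Computer and System Sciences*, 57.

Bennett, C. H. (1973). Logical reversibility of computation. *IBM Journal of Research and Development*, 17.

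Bernasconi, M., Castiglioni, M., Celli, A., and Farina, G. (2025). The complexity of correlated equilibria in generalized games. arXiv:2506.01899.

Bitansky, N., Paneth, O., and Rosen, A. (2015). On the cryptographic hardness of finding a Nash equilibrium. *FOCS*.

Buss, S. R. and Johnson, A. S. (2012). Propositional proofs and reductions between NP search problems. *Annals of Pure and Applied Logic*, 163.

Donahue, K., Immorlica, N., Jagadeesan, M., Lucier, B., and Slivkins, A. (2024). Impact of decentralized learning on player utilities in Stackelberg games. arXiv:2403.00188.

Gan, J., Elkind, E., and Wooldridge, M. (2018). Stackelberg security games with multiple uncoordinated defenders. *AAMAS*.

Göös, M., Hollender, A., Jain, S., Maystre, G., Pires, W., Robere, R., and Tao, R. (2022). Further collapses in TFNP. *CCC*; arXiv:2202.07761.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

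Hart, S. and Nisan, N. (2018). The query complexity of correlated equilibria. *Games and Economic Behavior*, 108.

Hart, S. and Schmeidler, D. (1989). Existence of correlated equilibria. *Mathematics of Operations Research*, 14.

Jiang, A. X. and Leyton-Brown, K. (2015). Polynomial-time computation of exact correlated equilibrium in compact games. *Games and Economic Behavior*, 91.

Papadimitriou, C. H. and Roughgarden, T. (2008). Computing correlated equilibria in multi-player games. *Journal of the ACM*, 55(3).

Song, Z., Ling, C. K., and Fang, F. (2023). Multi-defender security games with schedules. arXiv:2311.16392.

Yu, Y. and Chen, H. (2024). Decentralized online learning in general-sum Stackelberg games. *UAI*.

Yu, Y., Xu, H., and Chen, H. (2022). Learning correlated Stackelberg equilibrium in general-sum multi-leader-single-follower games. arXiv:2210.12470.

## A Proofs of Lemmas 1 and 2

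**Lemma 1.** Let $r(a)$ have coordinates
$$r_{i,\alpha,\beta}(a)=\mathbb I\{a_i=\alpha\}\big(L_i(a)-L_i(\beta,a_{-i})\big),$$
so that $v_q(a)=q\cdot r(a)$. An $\epsilon$-CSE has $\mathbb E\,r\le\epsilon$ in every coordinate. Hence $\mathbb E\,v_q\le\epsilon\|q\|_1$, which proves (a).

For (b), we follow Jiang and Leyton-Brown (2015). Consider the polyhedron
$$\{q\ge\mathbf 1:\ v_q(a)\ge1\text{ for all }a\}.$$
Its inequalities have polynomial encoding length, and the oracle supplies a violated one for every $q\ge\mathbf 1$. Emptiness of such a polyhedron can be decided in polynomial time from a separation oracle (Grötschel et al., 1988, Theorem 6.4.1). So the ellipsoid method reports emptiness after receiving a polynomial-size set $\mathcal A'$ of joint actions.

The same answers are valid for the polyhedron defined by $\mathcal A'$ alone, so that polyhedron is empty too. Thus no $q\ge0$ has $v_q>0$ throughout $\mathcal A'$, since $\mathbf 1+tq$ would then be feasible for large $t$. By the minimax theorem, some distribution on $\mathcal A'$ has $\mathbb E\,r\le0$. It is a CSE, and linear programming finds it. ∎

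**Lemma 2.** PPADS and PLS are closed under polynomial-time Turing reductions (Buss and Johnson, 2012). It therefore suffices to place the oracle problem of Lemma 1(b) in these classes.

Let $x_i>0$ be the stationary distribution of the continuous-time Markov chain with rates $q_i$, and let $x=\prod_i x_i$. Define
$$F_i(a)=x(a)\sum_{\beta\neq a_i} q_i(a_i,\beta)\big(L_i(a)-L_i(\beta,a_{-i})\big).$$
Stationarity and the definition of $v_q$ give
$$\sum_{\alpha}F_i(\alpha,a_{-i})=0,\qquad \sum_iF_i(a)=x(a)v_q(a).\tag{1}$$

*PPADS.* If $a$ and $a'$ differ only in coordinate $i$, send the signed flow $C(F_i(a)-F_i(a'))/|\mathcal A_i|$ from $a$ to $a'$. Here $C>0$ is an integer of polynomial length that clears all denominators. By (1), the net outflow at $a$ is $Cx(a)v_q(a)$.

Take the individual units of flow as nodes. At each $a$, order the entering units and the leaving units lexicographically. Join the $t$-th entering unit to the $t$-th leaving unit when both exist. Since $a$ has polynomially many neighbors, successors and predecessors are computable in polynomial time.

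Pick any $a^0$. If $v_q(a^0)\le0$, we are done. Otherwise the last unit leaving $a^0$ has no predecessor, so Sink-of-Line finds a unit without a successor. That unit enters a joint action with $v_q<0$.

*PLS.* With two actions, (1) says that $F_i$ changes sign when $i$ switches. With one owner per target, at most one $F_i(a)$ is positive. If $v_q(a)>0$, let that defender switch, giving $a'$. If also $v_q(a')>0$, then
$$\max_jF_j(a')>-F_i(a')=\max_jF_j(a).$$
So local search with potential $\max_jF_j$ finds a joint action with $v_q\le0$. ∎

## B Proofs of Propositions 1 and 2

**Proposition 1.** Let $N=\lceil2/\Delta\rceil$, and round the entries of each $B_i$ down to multiples of $1/N$. This changes $l_f$ by less than $\Delta/2$, so it preserves $\mathrm{Br}$.

Each partial sum of the vectors $B_i(a_i,\cdot)$ now takes at most $(mN+1)^{n_f}$ values. Its law under a product distribution can be computed by convolution. We can therefore evaluate $\mathbb E_x[v_q\mid a_1,\dots,a_j]$ for every $j$.

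By (1), $\mathbb E_xv_q=0$. Fix the actions one at a time, keeping the conditional expectation nonpositive. This implements the oracle of Lemma 1(b). ∎

**Proposition 2.** If Step 1 returns, no defender has a profitable deviation. Suppose it does not return.

Every switch of $i$ to $\alpha$, except possibly the last, is followed by a switch of $i$ away from $\alpha$. So at each node, the out-degree exceeds the in-degree by at most one. An acyclic multigraph with this property splits into at most $2m$ directed paths, each with fewer than $2m$ arcs. We have $4m^2$ arcs, so a cycle exists.

Index the coordinates of $r$ by the nodes. At $a^t$, defender $i_t$ gains 1 by switching and defender $i_{t-1}$ loses 1 by switching back. Nobody else can gain. Hence $r(a^t)$ is at most the indicator of the head of its arc minus the indicator of the tail. These bounds sum to zero around the cycle. ∎

## C A reversible form of Sink-of-Line

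All three reductions start from a sequence of systems of Boolean equations, connected by steps of two kinds.

- A *redefinition* passes from $\Gamma\cup\{y=f\}$ to $\Gamma\cup\{y=f'\}$. The variable $y$ occurs in none of $\Gamma,f,f'$, and the two displayed equations involve at most three variables in total. We regard them as distinct equations.
- An *exchange* replaces one equation by another without changing the solution set.

**Lemma 3.** From a Sink-of-Line instance of size $s$, one can compute systems $\Sigma_0,\dots,\Sigma_D$ with $D=O(s)$. They have $O(s)$ variables, including a register $u$, and at most three variables per equation. Moreover:

(a) each step is a redefinition or an exchange, and every variable is redefined at some step;

(b) reading $u$ is a bijection from the assignments satisfying $\Sigma_D$ but not $\Sigma_0$ to the sinks;

(c) a known assignment $\pi^0$ satisfies $\Sigma_0$ but not $\Sigma_D$.

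*Proof.* Modify the circuits so that $S(u)=u$ if $u$ has no outgoing arc, and $P(u)=u$ if $u$ has no incoming arc. Take a circuit of fan-in two whose output gates compute $S(u)$, $P(u)$ and a bit saying that $u$ lies on some arc.

Use two copies of this circuit, with inputs $u,u'$ and gate variables $g,g'$. Write $g_S,g_P,g_{\rm on}$ for the output gates of the first copy, and similarly for the second. Let $\mathsf G$ contain the gate equations of both copies. Set
$$\Sigma_0=\mathsf G\cup\{g'_{\rm on}=1,\ u=g'_P\},\qquad \Sigma_D=\mathsf G\cup\{g_{\rm on}=1,\ u'=g_S\},$$
with one equation per bit. Connect them in seven stages:

1. Redefine the gates $g$ to 0, in reverse topological order.
2. Redefine each $u_j$ from $(g'_P)_j$ to $u'_j$.
3. Restore the gate equations of $g$, in topological order.
4. Exchange $g'_{\rm on}=1$ for $g_{\rm on}=1$. This is valid because now $g=g'$.
5. Redefine the gates $g'$ to 0, in reverse topological order.
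6. Redefine each $u'_j$ from $u_j$ to $(g_S)_j$.
7. Restore the gate equations of $g'$, in topological order.

Each redefined variable occurs in no other equation at that moment, which gives (a).

A solution of $\Sigma_D$ is determined by a node $u$ that lies on an arc. It satisfies $\Sigma_0$ exactly when $u$ has an outgoing arc, which gives (b). For (c), take $u=u'=0^k$ with the correct gate values. ∎

## D Proof of Theorem 1

Membership follows from Lemma 2. For hardness, let $\mathcal E=\bigcup_\tau\Sigma_\tau$ and $d=|\mathcal E|$. We use one leader, called a *cell*, for each $e\in\mathcal E$, and one more leader called the *hub*.

### D.1 Rewriting one cell at a time

Attach to each cell three variables, including all those in its equation. By Lemma 3(a), every variable is attached to at least two cells.

A *record* of a cell consists of values for its three variables, called its *copies*, and an on/off switch. Each cell has 16 records. The *status* of a record is 1 if it is off, 2 if it is on and satisfies the cell's equation, and 3 otherwise.

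A *table* $z$ gives each cell a record or the blank $\bot$. Its *signature* is a vector $\sum_e\omega_e(z_e)$, where $\omega_e(\bot)=0$. It has the following coordinates:

- For each cell, one coordinate holds its status.
- For each variable and each pair of cells $e<e'$ holding it, one coordinate receives the copy in $e$ from $\omega_e$, and one minus the copy in $e'$ from $\omega_{e'}$.

The signature thus records which cells are blank, all statuses, and all differences between copies.

For $\Sigma\subseteq\mathcal E$, let $V(\Sigma)$ be the set of tables in which all copies of each variable agree, the cells of $\Sigma$ have status 2, and the other cells have status 1. This is a single signature class, in bijection with the solutions of $\Sigma$.

Write $z^e$ for $z$ with cell $e$ blanked, and $V^e=\{z^e:z\in V\}$.

**Lemma 4.** One can compute, in polynomial time, cells $e_1,\dots,e_J$ and sets $V_0,\dots,V_J=V_0$ of blank-free tables. Each set is given as a union of at most three signature classes, and the following hold.

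(a) Blanking $e_t$ is injective on $V_{t-1}$ and on $V_t$.

(b) Every table in $R=\bigcup_t\big(V_{t-1}^{e_t}\setminus V_t^{e_t}\big)$ reveals a sink.

(c) A known table $z^0$ lies in $V_t^{e_t}\setminus V_{t-1}^{e_t}$ for some $t$.

*Proof.* We pass through $V(\Sigma_0),\dots,V(\Sigma_D)$ and return to $V(\Sigma_0)$.

*Redefinitions.* Suppose the equation $e$, namely $y=f$, is replaced by $e'$, namely $y=f'$. List the cells holding $y$ as $c_1=e',c_2,\dots,c_r=e$. Put $U_0=V(\Gamma\cup\{e\})$ and $U_r=V(\Gamma\cup\{e'\})$. For $0<j<r$, let $U_j$ contain the tables in which:

- the cells of $\Gamma\cup\{e,e'\}$ have status 2 and the others have status 1;
- the copies of each variable other than $y$ agree;
- the copies of $y$ agree within $c_1,\dots,c_j$ and within $c_{j+1},\dots,c_r$.

This allows three signatures, one for each difference between the two values of $y$.

Every $U_j$ is in bijection with the solutions of $\Gamma$ in the variables other than $y$, because the first $j$ cells must hold $f'$ and the rest must hold $f$. Corresponding tables of $U_{j-1}$ and $U_j$ differ only at $c_j$. Hence $U_{j-1}^{c_j}=U_j^{c_j}$.

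*Adding or removing an equation.* For $e\notin\Sigma$, we have $V(\Sigma\cup\{e\})^e\subseteq V(\Sigma)^e$. The difference corresponds to the solutions of $\Sigma$ that violate $e$. We perform an exchange by adding the new equation and then removing the old one. No table is lost.

*Closing the cycle.* From $\Sigma_D$, add the equations of $\Sigma_0\setminus\Sigma_D$ one at a time. A lost table corresponds to an assignment satisfying $\Sigma_D$ but not $\Sigma_0$, so it reveals a sink. Then remove the equations of $\Sigma_D\setminus\Sigma_0$ one at a time. Nothing is lost, and $\pi^0$ is gained at some step. That step gives $z^0$.

Finally, blanking one cell leaves a copy of every variable. The solution indexing a table can therefore still be read, which proves (a). ∎

### D.2 Sleeping cells and links

Cell $e$ has three kinds of action:

- the blank $\bot$;
- an *awake* action for each record $\rho$;
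- an *asleep* action $(\rho,j)$ for each record $\rho$ and each *label* $j\in\mathcal E\setminus\{e\}$.

These actions form a tree. The parent of $(\rho,j)$ is the awake action $\rho$, whose parent is $\bot$. Let $\mathcal Z$ be the set of joint actions of the cells. Tables are the elements of $\mathcal Z$ with no sleeping cell.

The *score* $W(z)$ is the integer with the following digits in base $16d+1$, most significant first:

1. the number $N$ of non-blank cells;
2. the number $K$ of sleeping cells;
3. the number $M$ of non-blank cells whose record differs from their entry in $z^0$;
4. the coordinates of the signature of the records, whether awake or asleep;
5. for each label, the number of cells asleep with that label;
6. the sum, over awake cells, of the index in $\{1,\dots,16\}$ of the record.

No carries occur, so $W(z)=\sum_eW_e(z_e)$ for explicit integers $W_e(z_e)$. Fixing an initial segment of digits is the same as restricting $W$ to an interval.

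A *link* consists of a type (awake or asleep), positive integers $p,p'$, and sets $X=\{W\in I_X\}$ and $Y=\{W\in I_Y\}$, where the integer interval $I_Y$ lies strictly below $I_X$. It must satisfy three conditions:

- Every $z\in X$ has exactly $p$ cells of the given type.
- Moving any one of these cells to its parent gives a point of $Y$.
- Every point of $Y$ arises in this way from exactly $p'$ points of $X$.

The *function* of the link is $\psi=p\mathbf 1_X-p'\mathbf 1_Y$.

**Lemma 5.** One can compute, in polynomial time, a rational linear combination $\phi$ of link functions such that $\phi\ge1$ on $\mathcal Z\setminus R$.

*Proof.* Write $f\sim f'$ when $f-f'$ is an explicit combination of link functions. In every link below, $X$ and $Y$ fix $(N,K)$, and this pair is lexicographically smaller on $Y$. So the intervals are ordered as required.

*Putting the other cells to sleep.* Let $T_j(\theta,\mu,k)$ be the set with signature $\theta$, with $M=\mu$, and with exactly $k$ sleeping cells, all labeled $j$. This fixes every digit but the last. Let $r$ be the number of non-blank cells other than $j$, which $\theta$ determines.

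Cell $j$ cannot take label $j$. So for $1\le k\le r$, the sets $T_j(\theta,\mu,k)$ and $T_j(\theta,\mu,k-1)$ form an asleep link with $p=k$ and $p'=r-k+1$. Dividing its function by $k\binom rk$ gives
$$\binom rk^{-1}\mathbf 1_{T_j(\theta,\mu,k)}-\binom r{k-1}^{-1}\mathbf 1_{T_j(\theta,\mu,k-1)} .$$
Summing over $k$ yields
$$\mathbf 1_{T_j(\theta,\mu,0)}\sim\mathbf 1_{T_j(\theta,\mu,r)}.\tag{2}$$

*Erasing one cell.* Let $V$ be a blank-free class of tables with signature $\theta$. In $T_j(\theta,\mu,d-1)$ only cell $j$ is awake, so the last digit identifies its record $\rho$. Let $X$ be the part of this set with a given $\rho$, and let
$$Y=T_j\big(\theta-\omega_j(\rho),\ \mu-\mathbb I\{\rho\ne z^0_j\},\ d-1\big).$$
Omit this pair if $\rho$ has the wrong status or a digit of $Y$ would be negative, since $X$ is then empty. Otherwise, blanking $j$ is a bijection from $X$ to $Y$. So they form an awake link with $p=p'=1$.

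Apply (2), then these links, then (2) in reverse. Summing over $\mu$ and $\rho$ gives
$$\mathbf 1_V\sim\sum_{z\in V}\mathbf 1_{\{z^j\}}.$$
With Lemma 4(a) and $V_J=V_0$, this implies
$$\phi_1:=\sum_t\Big(\mathbf 1_{V_t^{e_t}}-\mathbf 1_{V_{t-1}^{e_t}}\Big)\sim\sum_t\big(\mathbf 1_{V_t}-\mathbf 1_{V_{t-1}}\big)=0 .$$
By the definition of $R$ and Lemma 4(c), we have $\phi_1\ge\mathbf 1_{\{z^0\}}$ outside $R$.

*Collecting mass at $z^0$.* Define
$$C(\nu,k)=\{N=\nu,\ K=k\},\qquad C^0(\nu)=\{N=\nu,\ K=0,\ M=0\}.$$
Since $z^0$ has exactly one blank, the following are links.

| $X$ | $Y$ | Range | Type | $p$ | $p'$ |
|---|---|---|---|---|---|
| $C(\nu,k)$ | $C(\nu,k-1)$ | $1\le k\le\nu\le d$ | asleep | $k$ | $(\nu-k+1)(d-1)$ |
| $C(\nu,0)$ | $C(\nu-1,0)$ | $1\le\nu\le d$ | awake | $\nu$ | $16(d-\nu+1)$ |
| $C^0(\nu)$ | $C^0(\nu-1)$ | $1\le\nu\le d-1$ | awake | $\nu$ | $d-\nu$ |

Double counting gives $p|X|=p'|Y|$. So each of these link functions is $p|X|$ times the difference of the uniform distributions on $X$ and $Y$. The sizes are explicit:
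$$|C(\nu,k)|=\binom d\nu\binom\nu k16^\nu(d-1)^k,\qquad |C^0(\nu)|=\binom{d-1}\nu .$$
The sets $C(\nu,k)$ partition $\mathcal Z$. The links connect each of them, through $C(0,0)=C^0(0)$, to $C^0(d-1)=\{z^0\}$. Therefore $\mathbf 1\sim|\mathcal Z|\,\mathbf 1_{\{z^0\}}$.

Take $\phi=\mathbf 1+|\mathcal Z|\big(\phi_1-\mathbf 1_{\{z^0\}}\big)$. We used polynomially many links, and all coefficients have polynomial length. ∎

### D.3 The game

Write $\phi=\sum_h\lambda_h\sigma_h\psi_h$, where $h$ ranges over links, $\lambda_h>0$ and $\sigma_h\in\{\pm1\}$. Put
$$\eta=\frac1{2+2\sum_h\lambda_h},\qquad\delta=\frac\eta{2d^2}.$$
The hub has one action for each link $h$, and an idle action $o$.

**The follower.** Its actions are $0,\dots,7$. The actions $3,4,5,6$ name the four pairs (type, sign). Let $b_h$ name the type of $h$ together with the sign $\sigma_h$. The response to $o$ will always be 0. The response to $h$ will depend on the score:

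| Score | below $I_Y$ | in $I_Y$ | between | in $I_X$ | above $I_X$ |
|---|---|---|---|---|---|
| Response | 0 | 1 | 2 | $b_h$ | 7 |

For each hub action, the response is a nondecreasing function of the integer $W$. It therefore equals $\#\{j:t_j<W\}$ for some $t_1\le\dots\le t_7$ in $\mathbb Z+\frac12$ that depend on the hub action. Give the follower the loss
$$\sum_{j=1}^bt_j-b\sum_eW_e(z_e).$$
This is a sum over leaders. Its increments $t_b-W$ are nondecreasing and nonzero, so the prescribed response is the unique minimizer.

**The leaders.** A cell loses $\sigma$ if it is awake and the response is (awake, $\sigma$). It loses $\sigma/\delta$ if it is asleep and the response is (asleep, $\sigma$). Otherwise it loses 0.

The hub loses 0 at $o$. At $h$, it loses $\eta-\sigma_hp$ if the response is $b_h$, loses $\eta+\sigma_hp'$ if the response is 1, and loses $\eta$ otherwise. Thus
$$L_{\rm hub}(h,z)=\eta-\sigma_h\psi_h(z).$$

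**The rates.** A cell has rate 1 in both directions between $\bot$ and each awake action. It has rate $\delta$ in both directions between each asleep action and its parent. The hub has $q(h,o)=1$ and $q(o,h)=\lambda_h$. All other rates are zero.

### D.4 Positivity of $v_q$

Fix a hub action $h$. A cell has nonzero loss only at points of $X$ where it has the type of $h$. Along the edge to its parent, this loss contributes $\sigma_h$ to $v_q$ at that point and $-\sigma_h$ at the other endpoint. By the definition of a link, these contributions total $\sigma_h\psi_h(z)$ at $z$.

Asleep actions have no children. If $h$ has the awake type, there are further contributions along edges between awake and asleep actions. At most $d^2$ such edges meet any $z$, and each contributes at most $\delta$ in absolute value. Adding the hub's term gives
$$v_q(h,z)\ge\sigma_h\psi_h(z)-d^2\delta+\eta-\sigma_h\psi_h(z)=\eta/2 .$$

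At $o$, all cell losses vanish, including after a cell deviates. So for $z\notin R$,
$$v_q(o,z)=\sum_h\lambda_h\big(\sigma_h\psi_h(z)-\eta\big)\ge\phi(z)-\tfrac12\ge\tfrac12 .$$

Hence $v_q\ge\eta/2$ outside $\{o\}\times R$. Finally, apply one increasing affine map to all matrix entries to bring them into $[0,1]$. This preserves best responses and multiplies $v_q$ by a positive number of polynomial length. By Lemma 1(a), there is an explicit $\epsilon=2^{-\mathrm{poly}(s)}$ such that every $\epsilon$-CSE has a support point revealing a sink. ∎

## E Proof of Theorem 2

Membership follows from Lemma 2. We first give two constructions that Appendix F also uses.

### E.1 Rule lists and a line in the cube

A *rule* is a conjunction of conditions $a_i=\alpha$, together with a set of victims and a value. An ordered list of rules, ending with the empty conjunction, defines a security game. Create one target per rule, owned by its victims. For each condition $a_i=\alpha$, place that target in every schedule of $i$ other than $\alpha$. A target is then uncovered exactly when its conjunction holds, so the attacker applies the first satisfied rule.

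Repeat $\Sigma_D$ if necessary so that $D+1=2H$. Encode the times $0,\dots,D$ by the words $1^t0^{H-t}$ for $0\le t<H$, followed by the words $0^t1^{H-t}$ for $0\le t<H$. Cyclically consecutive words differ in one bit. These are exactly the words with no subsequence 010 or 101, and among them each is recognized by two bits.

A vertex $w\in\{0,1\}^d$, where now $d=O(s)$, consists of an assignment $\pi$ and $H$ clock bits. If the clock encodes a time $\tau$, give $w$ an outgoing arc in the following cases.

- If $\pi$ satisfies $\Sigma_\tau$, *tick*: advance the clock modulo $D+1$.
- Otherwise, if $\tau\ge1$ and $\pi$ satisfies $\Sigma_{\tau-1}$, flip the variable redefined at step $\tau$.

There are no other arcs. Every arc changes one coordinate, called its direction, and there are no 2-cycles.

At a time $\tau\ge1$, a vertex is entered by a tick exactly when it satisfies $\Sigma_{\tau-1}$. It is entered by a flip exactly when it satisfies $\Sigma_\tau$ but not $\Sigma_{\tau-1}$. So its in-degree equals its out-degree, which is at most one.

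At time 0, the in-degree is $\mathbb I\{\pi\text{ satisfies }\Sigma_D\}$ and the out-degree is $\mathbb I\{\pi\text{ satisfies }\Sigma_0\}$. By Lemma 3, the sinks of this graph correspond to the original sinks, and $w^0=(\pi^0,\text{time }0)$ is a source.

The outgoing direction is computed by a polynomial-length list of conjunctions with at most five literals each. First reject invalid clocks. Then, for each time, reject violations of the equations that are not being redefined. Finally, branch on the time and the at most three variables of the redefinition, if any.

### E.2 A potential that is linear up to a local term

Now let the instance be layered. In stage 6 of Lemma 3, rewrite the layer bits first, starting from the least significant bit $j=0$. Let $\tau_1$ be the first time of that stage.

For a vertex $w$ with an outgoing arc, let $\ell(w)=\mathrm{lay}(g_S)$ during stage 6, and $\ell(w)=\mathrm{lay}(u')$ at all other times. Define
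$$\Psi(w)=2(D+1)\,\ell(w)+2\big((\tau-\tau_1)\bmod(D+1)\big)+\mathbb I\{w\text{ ticks}\}.$$

Consider an arc $w\to w'$ such that $w'$ also has an outgoing arc. We claim that
$$\Psi(w')\ge\Psi(w)+1\quad\text{unless the register }u\text{ of }w'\text{ holds a sink.}\tag{3}$$

- A flip preserves $\ell$ and is followed by a tick, so it adds 1.
- A tick into a time other than $\tau_1$ preserves $\ell$, because $u'=g_S$ at the end of stage 6. It adds at least $2-1$.
- A tick into $\tau_1$ changes $\ell$ from $\mathrm{lay}(u)$ to $\mathrm{lay}(S(u))$, where $u$ lies on an arc. Unless $u$ is a sink, it adds at least $2(D+1)-2D-1$.

Write $\Psi(w)=\xi\cdot w+\beta(w)$, where $\xi\cdot w=2(D+1)\,\mathrm{lay}(u')$ and $\xi\ge0$. The difference $\ell(w)-\mathrm{lay}(u')$ vanishes except while a layer bit $j$ is being rewritten.

At that time, the lower bits of $u'$ agree with $g_S$ and the higher bits agree with $u$. Since $\mathrm{lay}(g_S)-\mathrm{lay}(u)\in\{0,1\}$, the integers formed by the higher bits also differ by 0 or 1. Therefore
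$$\ell(w)-\mathrm{lay}(u')=2^j\big((g_S)_j-u'_j\big)+2^{j+1}\big((g_S)_{j+1}\oplus u'_{j+1}\big),$$
with the last term absent for the top bit. After branching on two more bits, the list of Appendix E.1 thus determines $\beta(w)$ as well as the direction.

### E.3 The game

Let $M\ge1$ bound all $\xi_j$ and $|\beta(w)|$. Put $\eta=1/(8M^2)$ and $\theta=4^{-d-2}$. Defenders $1,\dots,d$ choose the bits of $w$, and defender $d+1$ chooses a mode $\mu\in\{0,1\}$. The rules are as follows.

1. If $\mu=1$, the victim is the first $j$ with $w_j\ne w^0_j$, or $j=d+1$ if there is none. The value is $\theta4^j$.
2. If $\mu=0$ and $w$ has an outgoing arc in direction $j$, the victim is $j$. The value is $\frac12\big(1+\eta(\beta(w)+\xi_jw_j)\big)$, which lies in $[\frac38,\frac58]$.
3. Otherwise the victim is $d+1$, with value $\theta$.

Defender $j\le d$ switches at rate $1-\eta\xi_jw_j\in[\frac78,1]$. Defender $d+1$ switches at rate 1. We bound $v_q$ at every joint action whose register $u$ does not hold a sink.

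- **$\mu=1$.** The victim $j$ escapes by switching. Each earlier defender becomes the victim by switching. If $j\le d$, defender $d+1$ loses at most $\theta$. So $v_q\ge\frac78\theta4^j-\theta\sum_{i=0}^{j-1}4^i\ge\theta$.
- **$\mu=0$ and $w$ is isolated.** Here $v_q=\theta$.
- **$\mu=0$ and $w$ is a source.** Only defender $d+1$ can lose by switching. So $v_q\ge\frac78\cdot\frac38-\theta4^{d+1}=\frac5{64}$.
- **$\mu=0$ at a vertex $w'$ with both arcs.** Suppose it is entered from $w$ in direction $j$ and left in direction $i$. By (3),
$$\begin{aligned}2v_q&=(1-\eta\xi_iw'_i)\big(1+\eta(\beta(w')+\xi_iw'_i)\big)-(1-\eta\xi_jw'_j)\big(1+\eta(\beta(w)+\xi_jw_j)\big)\\&\ge\eta\big(\Psi(w')-\Psi(w)\big)-4\eta^2M^2\ \ge\ \eta/2 .\end{aligned}$$

Lemma 1(a) completes the reduction. ∎

## F Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Membership follows from Lemma 2. For hardness, use the graph of Appendix E.1 and three kinds of defender:

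- *walkers*, choosing $z_j\in\{0,1,*\}$ for $j\le d$;
- a *switch*, choosing a bit $z_{d+1}$;
- *sweepers*, choosing bits $z'_j$ for $j\le d+1$.

Put $\mu=z_{d+1}\oplus z'_{d+1}$. If no walker plays $*$, put $w_j=z_j\oplus z'_j$. For part (a), the victim is determined as follows.

1. If some walker plays $*$ and $\mu=0$, it is the switch.
2. If some walker plays $*$ and $\mu=1$, it is the first such walker.
3. If there is no $*$ and $\mu=1$, it is the first sweeper $j$ with $w_j\ne w_j^0$, or sweeper $d+1$ if there is none.
4. If there is no $*$ and $\mu=0$, it is the walker in the outgoing direction of $w$, or the switch if $w$ has no outgoing arc.

For part (b), delete the action $*$, and make the switch a victim throughout case 4, alongside the walker if there is one. Expanding each bit of $w$ into two conditions gives a polynomial-length rule list with at most ten conditions per rule.

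Put $\Lambda=2d+3$. A walker has rate $\Lambda2^d$ between 0 and 1, rate 1 from a bit to $*$, and rate $d+1$ from $*$ to each bit. The switch has rate $d+2$. Sweeper $j$ has rate $\Lambda2^{j-1}$. We check the four cases.

1. The switch contributes $d+2$. A walker can lose only if it is the sole player of $*$ and moves to a bit. Since there are no 2-cycles, at most one of the two bits makes it the victim. So $v_q\ge(d+2)-(d+1)=1$.
2. The victim contributes $2(d+1)$. Each earlier walker contributes $-1$, and the switch contributes $-(d+2)$. So $v_q\ge1$.
3. The sweepers contribute $\Lambda\big(2^{j-1}-\sum_{i=1}^{j-1}2^{i-1}\big)=\Lambda$. The walkers contribute at least $-d$, and the switch at least $-(d+2)$. So $v_q\ge1$.
4. Moves of walkers between bits contribute $\Lambda2^d\big(\mathrm{outdeg}(w)-\mathrm{indeg}(w)\big)$. Sweeper $d+1$ contributes $-\Lambda2^d\,\mathbb I\{w=w^0\}$. All other terms are nonnegative. They total at least 1, since either the switch is a victim or the victim can escape to $*$.

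Let $R$ be the set of joint actions in case 4 for which $w$ is a sink. Since $w^0$ is a source, we have shown that
$$v_q\ge1-\Lambda2^d\,\mathbf 1_R .\tag{4}$$
Lemma 1(a) completes the reduction. ∎

**Corollary 1.** Take the game of Theorem 3(b), and add $d$ *guessers* who choose bits $t_1,\dots,t_d$. On $R$, the first guesser with $t_j\ne w_j$, if any, is an additional victim.

This is still a security game of polynomial size. Membership in $R$ and the identity of the first wrong guesser each have a rule list. A constant number of lists can be combined by taking conjunctions of one rule from each, in lexicographic order.

Give the guessers rate zero. Then (4) still holds, and $\|q\|_1=2^{O(s)}$. Choose $c$ so that $\epsilon=2^{-cs}$ satisfies
$$\epsilon\|q\|_1\le\tfrac12,\qquad d\epsilon<\frac1{\Lambda2^{d+2}}.$$
By (4), every $\epsilon$-CSE $\chi$ has $\chi(R)\ge1/(\Lambda2^{d+1})$. This proves (a).

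Now suppose the sink $w^*$ is unique. Guesser $j$ has zero loss if it always plays $w^*_j$, so its expected loss under $\chi$ is at most $\epsilon$. Summing over the guessers gives
$$\chi\big(R\cap\{t\ne w^*\}\big)\le d\epsilon<\chi(R)/2 .$$
If $\chi$ is a mixture of product distributions, some component $\chi'$ also has $\chi'(R\cap\{t\ne w^*\})<\chi'(R)/2$. The event $R$ does not involve the guessers, so it is independent of $t$ under $\chi'$. Hence $\chi'(t=w^*)>\frac12$.

The more likely action of each guesser under $\chi'$ therefore spells out $w^*$. Trying every component finds it. ∎
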